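# The Exact Oracle Complexity Exponent of a Decision-Dependent Distributionally Robust Optimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributionally robust optimization with $n$ decision variables and $m$ moment conditions, where the moments and the support may depend on the decision. We assume bounded continuous data, a uniform Slater condition, and convexity with Lipschitz coupling along segments. For fixed $n$ and $m$, the worst-case number of Lagrangian evaluations needed to find a global $\varepsilon$-solution is $\varepsilon^{-\theta(n,m)}$, up to logarithmic factors. The exponent is an explicit rational number within $1/4$ of $n+m-\sqrt{n^2+m^2}$, and it is always smaller than the exponent $\min\{n,m\}$ of grid search. The upper bound covers fixed supports with convex losses and affine moment maps. The matching lower bound holds for randomized algorithms and uses decision-dependent supports.

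**Keywords:** distributionally robust optimization; decision-dependent ambiguity; oracle complexity; biconvex optimization

**MSC:** 90C15; 90C26; 90C60

## 1. Introduction

In distributionally robust optimization (DRO), a decision is judged by its largest expected loss over a set of distributions. The approach began with Scarf [1]. When that set is fixed and the loss is convex in the decision, the problem is convex, and many moment models can be solved efficiently [2].

In pricing and facility location, however, the decision changes the distribution. Zhang, Xu and Zhang [3] studied the stability of such models, Royset and Wets [4] studied their approximation, and Luo and Mehrotra [5] derived reformulations. Decision-dependent uncertainty sets are treated in [6]. Lin, Zhang and Shi [7] proposed an alternating iteration algorithm for the model of [3], but its iterates can converge to a nonoptimal point (Remark 1). Rahimian and Mehrotra [8] recently gave a finitely convergent cutting-plane method for polyhedral ambiguity sets. Minimax problems with coupled constraints are NP-hard when the dimensions are part of the input [9].

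We ask how many worst-case computations a global solution requires when the dimensions are fixed. With convex data, dualizing the moment conditions gives a function that is convex in the $n$ decisions and convex in the $m$ multipliers, but not jointly convex. Global methods for problems of this type are discussed in [10–12]. For Lipschitz data, one can put a grid on the smaller block and solve about $\varepsilon^{-\min\{n,m\}}$ convex problems. The exponent can be halved when the nonconvexity comes from one fixed quadratic form, as in Vavasis [13], but here every scenario has its own coupling. We know of no general bound with an exponent below $\min\{n,m\}$.

The answer is governed by the number

$$\theta(n,m):=\max_{c=1,2,\dots}\frac{N_c}{c},\qquad N_c:=\#\{(i,j):1\le i\le n,\ 1\le j\le m,\ i+j\le c\}.\tag{1}$$

For example, $\theta(n,1)=n/(n+1)$ and $\theta(n,n)\approx0.586\,n$.

The paper makes three contributions. Firstly, under conditions (A1)–(A3) below (boundedness, Slater, and convexity along segments), we give a deterministic algorithm that uses $\tilde O(\varepsilon^{-\theta(n,m)})$ values of the worst-case Lagrangian. Secondly, we prove that this exponent is optimal under the same conditions, even for randomized algorithms that see all the data near each decision they query. The hard instances have decision-dependent supports. For fixed finite supports with affine data, we prove optimality only when $n=m\le2$. Thirdly, for a fixed support and nonconvex data with Lipschitz derivatives, we obtain the upper bound $\tilde O(\varepsilon^{-(n+\theta(n,m))/2})$.

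Several ingredients are known. We convexify on boxes by adding quadratics [14], and we hide a minimizer in one of many disjoint regions [15]. Our use of hyperplane sections is in the spirit of Vitushkin's entropy bounds (see [16]). The building block of the lower bound is related to the fact that a separately convex function can oscillate along the diagonal [17]. The new parts are the rule for choosing sections and the digit construction that matches it.

Section 2 presents the model and the algorithm. Section 3 proves the lower bounds. Section 4 lists values of the exponent, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\{t\}$ for the fractional part of $t$, and $d=n+m$, $\theta=\theta(n,m)$. Given $z_0$ and $z_1$, we put $z_t=(1-t)z_0+tz_1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$, $m$ and the bound $M$ below. The notation $\tilde O$ also hides a power of $\log(1/\varepsilon)$ depending on $d$. Only oracle calls are counted.

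## 2. The DRO Model and a Slicing Algorithm

Let $X\subset[0,1]^n$ be a nonempty compact convex set and let $\mathcal K\subset\mathbf R^m$ be a closed convex cone. Consider

$$\min_{x\in X}\ v(x),\qquad v(x):=\sup_{P\in\mathcal P(x)}\mathbb E_P[f(x,\xi)],\tag{2}$$

where

$$\mathcal P(x):=\{P\in\mathscr P(\Xi(x)):\ \mathbb E_P[\Psi(x,\xi)]\in\mathcal K\}.\tag{3}$$

Here $\Xi(x)$ is a nonempty compact subset of a Euclidean space, and $\mathscr P(\Xi(x))$ is the set of probability measures on it. A point $x\in X$ is an *$\varepsilon$-solution* if $v(x)\le\min_X v+\varepsilon$. We assume the following for some $M\ge1$.

**(A1)** The map $\Xi(\cdot)$ is Hausdorff continuous. On its graph, $f$ and $\Psi$ are continuous, $|f|\le M$ and $\|\Psi\|\le M$.

**(A2)** For every $x\in X$, the set $\{\mathbb E_P[\Psi(x,\xi)]-\kappa: P\in\mathscr P(\Xi(x)),\ \kappa\in\mathcal K\}$ contains the closed ball of radius $1/M$ about $0$.

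**(A3)** For all $x_0,x_1\in X$, $t\in(0,1)$ and $\xi\in\Xi(x_t)$, there are $\xi_0\in\Xi(x_0)$ and $\xi_1\in\Xi(x_1)$ such that $f_i=f(x_i,\xi_i)$ and $\Psi_i=\Psi(x_i,\xi_i)$ satisfy

$$f(x_t,\xi)\le(1-t)f_0+tf_1,\qquad (1-t)\Psi_0+t\Psi_1-\Psi(x_t,\xi)\in\mathcal K,\qquad \|\Psi_1-\Psi_0\|\le M\|x_1-x_0\|.$$

Condition (A2) is a uniform version of the Slater condition in [3,7]. Condition (A3) holds with $\xi_0=\xi_1=\xi$ if the support is fixed, $f(\cdot,\xi)$ is convex, and $\Psi(\cdot,\xi)$ is affine and $M$-Lipschitz. An example is the mean–covariance set of [2] with a reference covariance that is affine in $x$. For $M$ large enough, (A3) also holds if $f$ is jointly convex, $\Psi$ is jointly affine, and $\Xi(x)$ is a ball with affine center and positive, convex, Lipschitz radius.

The algorithm knows $X$, $\mathcal K$ and $M$. It sees the remaining data only through values of the worst-case Lagrangian

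$$F(x,\lambda):=\max_{\xi\in\Xi(x)}\{f(x,\xi)+\langle\lambda,\Psi(x,\xi)\rangle\},\tag{4}$$

which is continuous by (A1). Let $\mathcal K^*=\{\lambda:\langle\lambda,\kappa\rangle\ge0\ \forall\kappa\in\mathcal K\}$ and $\Lambda=\{\lambda\in\mathcal K^*:\|\lambda\|\le2M^2\}$.

**Lemma 1.** *Under (A1) and (A2), $v(x)=\min_{\lambda\in\mathcal K^*}F(x,\lambda)=\min_{\lambda\in\Lambda}F(x,\lambda)$. If (A3) also holds, then for $z_i=(x_i,\lambda_i)\in X\times\Lambda$ and $t\in[0,1]$,*

$$F(z_t)\le(1-t)F(z_0)+tF(z_1)+Mt(1-t)\|x_1-x_0\|\,\|\lambda_1-\lambda_0\|.\tag{5}$$

**Proof.** Clearly $v(x)\le F(x,\lambda)$ for $\lambda\in\mathcal K^*$. The function
$$\varphi(y)=\sup\{\mathbb E_P f:\ P\in\mathscr P(\Xi(x)),\ \mathbb E_P\Psi-y\in\mathcal K\}$$
is concave and at most $M$. By (A2), it is at least $-M$ on the ball of radius $1/M$. Hence it has a supergradient $-\lambda$ at $0$, and $\|\lambda\|\le2M^2$. Taking a point mass at $\xi$ and $y=\Psi(x,\xi)-\kappa$ gives
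$$f(x,\xi)+\langle\lambda,\Psi(x,\xi)-\kappa\rangle\le\varphi(0)=v(x)\qquad\text{for all }\xi\in\Xi(x),\ \kappa\in\mathcal K.$$
Thus $\lambda\in\mathcal K^*$ and $F(x,\lambda)\le v(x)$.

For (5), apply (A3) to a maximizer in (4) at $z_t$. Since $\lambda_t\in\mathcal K^*$,

$$\begin{aligned}F(z_t)&\le(1-t)f_0+tf_1+\langle\lambda_t,(1-t)\Psi_0+t\Psi_1\rangle\\&=(1-t)(f_0+\langle\lambda_0,\Psi_0\rangle)+t(f_1+\langle\lambda_1,\Psi_1\rangle)-t(1-t)\langle\lambda_1-\lambda_0,\Psi_1-\Psi_0\rangle.\end{aligned}$$

The last expression is at most the right side of (5). $\square$

Substitute $\lambda=4M^2(\tilde\lambda-\frac12\mathbf 1)$ and divide $F$ by $4M^3$. Problem (2) becomes an instance, with $B=2$, of the following problem.

> **(G)** Minimize a continuous function $F$ on $X\times\Lambda$, where $X\subset[0,1]^n$ and $\Lambda\subset[0,1]^m$ are known compact convex sets, $\max F-\min F\le B$ for a known $B\ge1$, and
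> $$F(z_t)\le(1-t)F(z_0)+tF(z_1)+t(1-t)\|x_1-x_0\|\,\|\lambda_1-\lambda_0\|.\tag{6}$$

Problem (G) is symmetric in $x$ and $\lambda$. We will use the following classical result [15,18]. Let $G$ be a continuous convex function on a known compact convex subset of $\mathbf R^d$, and let $0<\eta\le1/2$. Then $O(\log(1/\eta))$ values of $G$ suffice to find, deterministically, a point with $G\le\min G+\eta(\max G-\min G)$.

**Lemma 2.** *In problem (G), let $Z\subset X\times\Lambda$ be a nonempty compact convex set on which $\|x-\bar x\|_\infty\le a$ and $\|\lambda-\bar\lambda\|_\infty\le b$, where $a,b>0$. Then $O(\log(2+B/(ab)))$ evaluations give a point of $Z$ with $F\le\min_ZF+dab$.*

**Proof.** By (6) and the arithmetic–geometric mean inequality,
$$G=F+\frac b{2a}\|x-\bar x\|^2+\frac a{2b}\|\lambda-\bar\lambda\|^2$$
is convex. On $Z$ we have $0\le G-F\le dab/2$. Minimize $G$ to within $dab/2$. $\square$

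We may assume that $\varepsilon=2^{-\ell}$ for an integer $\ell\ge1$. Put $J=2\ell+1$ and $\delta_0=\varepsilon/J^d$.

A *slice* $S$ is a nonempty subset of $X\times\Lambda$ obtained by fixing some coordinates. Its numbers of free $x$-coordinates and free $\lambda$-coordinates are denoted by $U$ and $V$. For $z\in S$ and $\delta\ge0$, the *well* $W(S,z,\delta)$ is the connected component of $S\cap\{F\le F(z)+\delta\}$ that contains $z$. The *$x$-width* and *$\lambda$-width* of a set are the $\|\cdot\|_\infty$-diameters of its two projections.

The procedure in Table 1 finds a well of small $\lambda$-width using only a coarse cover of the $x$-coordinates. Exchanging $x$ and $\lambda$ defines the $\lambda$-sweep.

**Table 1.** The $x$-sweep of a slice $S$ with parameter $b$.

> 1. Put $a=\delta_0/(8db)$. Cover $[0,1]^U$ by $\lceil1/a\rceil^U$ closed cubes of side $a$. For each cube $Q$, let $S_Q$ consist of the points of $S$ whose free $x$-coordinates lie in $Q$. Perform steps 2–4 whenever $S_Q\ne\emptyset$.
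> 2. Choose any $z=(x,\lambda)\in S_Q$. Let $R$ be the least power of $2$ with $R\delta_0\ge B$.
> 3. Replace $z$ by the output of Lemma 2 on $\{(x',\lambda')\in S_Q:\|\lambda'-\lambda\|_\infty\le4Rb\}$, with center $z$ and side parameters $a$ and $4Rb$.
> 4. Halve $R$. If $R\ge1$, return to step 3. Otherwise record $z$.

**Lemma 3.** *If $\delta\ge\delta_0$ and $W(S,z^\circ,\delta)$ has $\lambda$-width at most $b$, then the $x$-sweep records a point with $F\le F(z^\circ)+\delta_0$. The sweep uses $O(\log^2(B/\delta_0))$ evaluations per cube.*

**Proof.** Consider a cube with $z^\circ\in S_Q$. We show that $F(z)\le F(z^\circ)+R\delta_0$ is preserved by steps 3 and 4. It holds after step 2.

Assume that it holds with $R\ge1$, and suppose that $r:=\|\lambda-\lambda^\circ\|_\infty>4Rb$. For $0\le t\le2b/r$, inequality (6) gives
$$F(z^\circ+t(z-z^\circ))\le F(z^\circ)+tR\delta_0+t\,dar\le F(z^\circ)+\frac{\delta_0}2+\frac{\delta_0}4.$$
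The well therefore contains a segment of $\lambda$-width $2b$, a contradiction. So $z^\circ$ belongs to the set in step 3, and the new point satisfies
$$F\le F(z^\circ)+4dRab=F(z^\circ)+R\delta_0/2.$$
This proves the invariant. There are $O(\log(B/\delta_0))$ rounds, and each uses $O(\log(B/\delta_0))$ evaluations. $\square$

We next put (1) in closed form. Let $T(k)=k(k+1)/2$ and $H=T(n)+T(m)$. Let $C$ be the positive integer with $T(C-1)<H\le T(C)$, and put $\gamma=(T(C)-H)/C\in[0,1)$.

**Lemma 4.** *We have $\max\{n,m\}<C\le d$ and $\theta=N_C/C=d-C+\gamma$. Moreover,*

$$d-\sqrt{n^2+m^2}-\tfrac14<\theta<d-\sqrt{n^2+m^2}<\min\{n,m\}.\tag{7}$$

**Proof.** The range of $C$ follows from $T(\max\{n,m\})<H<T(d)$. For $\max\{n,m\}\le c\le d$ we have $N_c=nm-T(d-c)$, so
$$\frac{N_c}c=d-\frac{c-1}2-\frac Hc.$$
This expression increases from $c-1$ to $c$ exactly when $H>T(c-1)$. Its maximum is therefore at $C$, where it equals $d-C+\gamma$. For $c\le\max\{n,m\}$, the increments $N_c-N_{c-1}=\min\{c-1,n,m\}$ are nondecreasing, and hence so is $N_c/c$. For $c\ge d$, $N_c$ is constant. Thus $\theta=N_C/C$.

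Put $r=\sqrt{n^2+m^2}$, so that $2H=r^2+d$. Since $d-r\ge2-\sqrt2>1/4$,
$$d-\theta=\frac{C-1}2+\frac HC\ge\sqrt{2H}-\frac12>r.$$
Convexity of $T$ gives $T(C-\gamma)\le H$, while $d\le\sqrt2\,r$ gives $H<T(r+1/4)$. Hence $d-\theta<r+1/4$. Finally, $r>\max\{n,m\}$. $\square$

A *plan* on a slice consists of:

- a list, possibly empty, of distinct free coordinates, each with an integer $e\in\{0,\dots,\ell\}$;
- a choice of the $x$-sweep or the $\lambda$-sweep, with an integer $s\in\{0,\dots,\ell\}$.

To execute the plan, fix each listed coordinate at the multiples of $2^{-e-1}$ in $[0,1]$, in all combinations. Run the chosen sweep with parameter $2^s\varepsilon$ on every resulting slice. If these slices have $U$ and $V$ free coordinates, the *weight* of the plan is $\sum e+sU$ for an $x$-sweep and $\sum e+sV$ for a $\lambda$-sweep.

**Table 2.** The slicing algorithm.

> 1. Execute every plan on $X\times\Lambda$ whose weight is at most $\theta\ell$.
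> 2. Return a recorded point with the smallest value of $F$.

**Theorem 1.** *For every instance of (G), the algorithm in Table 2 returns a point with $F\le\min F+\varepsilon$ after $O\big(\varepsilon^{-\theta}\log^{d^2+d+3}(B/\varepsilon)\big)$ evaluations.*

**Proof.** There are $O(\ell^{d+1})$ plans. A plan creates at most $3^d2^{\sum e}$ slices. An $x$-sweep uses $(8dJ^d2^s)^U$ cubes on each of them, and a $\lambda$-sweep uses $(8dJ^d2^s)^V$. So a plan of weight at most $\theta\ell$ uses $O(\varepsilon^{-\theta}\ell^{d^2})$ cubes. Lemma 3 now gives the evaluation count.

Call a plan *successful* if it records a point with $F\le\min F+\varepsilon$. We find a successful plan of weight at most $\theta\ell$ in three steps.

*Step 1: the inductive statement.* For a set $W$, let $\tau(W)$ and $\sigma(W)$ be the least integers in $\{0,\dots,\ell\}$ such that its $x$-width is at most $2^{\tau(W)}\varepsilon$ and its $\lambda$-width is at most $2^{\sigma(W)}\varepsilon$. Put $D(U,V)=H-T(U)-T(V)\ge0$.

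Let $S$ be a slice with $U+V\ge C$. Then $U,V\ge1$, because $C>\max\{n,m\}$. Let $\delta=\varepsilon/J^{d-U-V}$, let $z\in S$ satisfy $F(z)+\delta\le\min F+\varepsilon$, and let $W=W(S,z,\delta)$. We claim that some successful plan on $S$ has weight at most

$$(U+V-C+\gamma)\,\ell+D(U,V)\min\Big\{\frac{\sigma(W)}V,\frac{\tau(W)}U\Big\}.\tag{8}$$

Take $S=X\times\Lambda$ and let $z$ be a minimizer. Since $D(n,m)=0$, the bound (8) is then $\theta\ell$, which proves the theorem. We prove the claim by induction on $U+V$.

*Step 2: two available moves.* Consider the nested wells $W_k=W(S,z,k\delta/J)$ for $0\le k\le J$. The integers $\tau(W_k)$ and $\sigma(W_k)$ are nondecreasing in $k$, and together they increase by at most $2\ell<J$. Hence, for some $k<J$, the wells $W_k$ and $W_{k+1}$ have the same pair $(\tau,\sigma)$.

Put $\mu=\min\{\sigma/V,\tau/U\}$. This is at most the minimum in (8), so it suffices to prove (8) with $\mu$ in place of that minimum. By symmetry, assume that
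$$\sigma=V\mu,\qquad\tau\ge U\mu.$$

The first move is to run the $x$-sweep at once with $s=\sigma$. It is successful by Lemma 3, because $W_1\subset W_{k+1}$ and $\delta/J\ge\delta_0$. Its weight is $UV\mu$. If $\tau=0$, this weight is zero and we are done.

Suppose now that $\tau\ge1$. Some free $x$-coordinate varies by more than $2^{\tau-1}\varepsilon=2^{-(\ell-\tau)-1}$ on $W_k$. Since $W_k$ is connected, this coordinate is a multiple of $2^{-(\ell-\tau)-1}$ at some $z'\in W_k$. The second move is to list this coordinate with $e=\ell-\tau$, which adds at most $\ell-U\mu$ to the weight.

Let $S'$ be the resulting slice through $z'$, and let $W'=W(S',z',\delta/J)$. We have
$$F(z')+\delta/J\le F(z)+(k+1)\delta/J\le\min F+\varepsilon.$$
Since $W'$ is connected and contains $z'$, it follows that $W'\subset W_{k+1}$. In particular, $\sigma(W')\le V\mu$.

*Step 3: comparing weights.* If $U+V>C$, make the second move and apply the induction hypothesis to $(S',z')$. Since $D(U-1,V)=D(U,V)+U$, the total weight is at most
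$$\ell-U\mu+(U+V-1-C+\gamma)\ell+(D(U,V)+U)\mu=(U+V-C+\gamma)\ell+D(U,V)\mu.$$

If $U+V=C$, follow the second move by the $x$-sweep with $s=\sigma$. This plan is successful by Lemma 3, and its weight is at most
$$\ell-U\mu+(U-1)V\mu=UV\mu+\ell-C\mu.$$
The lighter of this plan and the first move has weight at most
$$(1-\gamma)UV\mu+\gamma(UV\mu+\ell-C\mu)=\gamma\ell+(UV-\gamma C)\mu.$$
The identity $T(C)=T(U)+T(V)+UV$ shows that $UV-\gamma C=D(U,V)$. This proves (8). $\square$

**Corollary 1.** *Assume (A1) and (A2).*

*(i) If (A3) holds, an $\varepsilon$-solution of (2) can be found deterministically with $\tilde O(\varepsilon^{-\theta})$ evaluations of (4).*

*(ii) Instead of (A3), suppose that the support is fixed, that $\Psi(\cdot,\xi)$ is $M$-Lipschitz, and that $f(\cdot,\xi)$ and $\Psi(\cdot,\xi)$ have $M$-Lipschitz derivatives. Then $\tilde O(\varepsilon^{-(n+\theta)/2})$ evaluations suffice.*

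**Proof.** Part (i) follows from Lemma 1 and Theorem 1, since $v(x)\le F(x,\lambda)$.

For (ii), put $L=M+2M^3$ and cover $X$ by $O(h^{-n})$ cubes of side $h=\sqrt{\varepsilon/(Ln)}$. On a cube with corner $\bar x$, add $\frac L2\|x-\bar x\|^2$ to $f$. This changes $F$ by at most $\varepsilon/2$, and it makes $f+\langle\lambda,\Psi\rangle$ convex in $x$ for every $\lambda\in\Lambda$. The computation in Lemma 1, with $\xi_0=\xi_1=\xi$, then gives (5).

Rescale the cube to unit size, rescale $\Lambda$ as before, and divide the function by $4M^3h$. We obtain an instance of (G) with $B=O(1/h)$ and required accuracy of order $\varepsilon/h$, that is, of order $\sqrt\varepsilon$. Each of the $O(\varepsilon^{-n/2})$ cubes therefore costs $\tilde O(\varepsilon^{-\theta/2})$ evaluations. Return the best point found. $\square$

**Remark 1.** The algorithm of [7] stores worst-case distributions and uses each one only at decisions where it is feasible. This does not ensure convergence to a solution. Take $X=[1/4,1]$, $\Xi=\{0,1\}$, $f=\xi$, $\Psi=x-\xi$ and $\mathcal K=\mathbf R_+$. The Slater condition holds and $v(x)=x$. Start with the point mass at $0$, and let $x_k=1/2+2^{-k-1}$. The worst-case distribution at $x_k$ gives mass $x_k$ to the point $1$, so it is infeasible at every later iterate. Each $x_k$ therefore solves the outer problem with value $0$, and the algorithm never stops. The limit $1/2$ is not optimal, so [7, Theorem 1] does not hold as stated.

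**Remark 2.** Inequality (6) is preserved by taking maxima. After scaling, Theorem 1 thus also applies to a finite maximum of $C^2$ biconvex functions with bounded mixed derivatives, and to the largest eigenvalue of a symmetric bilinear matrix function.

## 3. A Digit Model and the Lower Bound

We now allow a much stronger oracle. A query contains a decision $x$. The oracle is *local* if it gives the same answer on any two instances whose data agree for all decisions in a neighborhood of $x$. Such an oracle may return $F(x,\cdot)$, a worst-case distribution, derivatives, or all of $\mathcal P(x)$.

The hard instances come from an array of digits $w_{ij}$ with $i+j\le C$. Its rows are the base-$q$ expansions of the decisions, and its columns are the expansions of the multipliers. The digit $w_{ij}$ has place value $q^{-j}$ in $x_i$ and $q^{-i}$ in $\lambda_j$. A coupling of bounded strength can therefore separate its values by barriers of height about $q^{-i-j}\ge q^{-C}$.

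**Theorem 2.** *Fix $n,m\ge1$ and $M\ge\sqrt m$. Suppose that a randomized algorithm makes at most $Q$ calls to a local oracle and returns an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying (A1)–(A3). Then $Q=\Omega(\varepsilon^{-\theta})$ as $\varepsilon\to0$. This holds even if $f$ and $\Psi$ are fixed linear functions of $\xi$, $\mathcal K=\{0\}$, and the decision-dependent supports $\Xi(x)$ are convex.*

**Proof.** We use five steps.

*Step 1: a function of two variables.* Define
$$\omega(p,r)=\frac1{16}+\max\Big\{\min\Big\{\frac{(p-r)^2}4,1\Big\}-\operatorname{dist}\Big(\frac{p+r}2,\mathbf Z\Big)^2,\ \ 2|p-r|-2\Big\}.$$
When $|p-r|<2$, the first entry of the maximum equals $\max_{k\in\mathbf Z}[-(p-k)(r-k)]$. When $|p-r|>3/2$, the second entry is the larger one. These descriptions give the following properties.

- (a) For all $\alpha,\beta$, the function $t\mapsto\omega(p+\alpha t,r+\beta t)+|\alpha\beta|t^2$ is locally convex, and hence convex.
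- (b) If $p$ or $r$ is an integer, then $\omega\ge1/16$. Since $\omega$ is $2$-Lipschitz in each variable, $\omega\ge1/32$ whenever $p$ or $r$ is within $1/64$ of an integer.
- (c) For $q\ge1$, we have $\omega\le2q$ on $[0,q]^2$.
- (d) If $p,r\in[k+\frac38,k+\frac58]$ for an integer $k$, then $\omega\le\frac1{16}+\frac1{64}-\frac9{64}=-\frac1{16}$.

*Step 2: joining the scales.* Let $q$ be a positive multiple of $8$ and put $h_c=(100q)^{-c}$. Let $I$ be the set of pairs counted by $N_C$. For $z=(x,\lambda)\in\mathbf R^d$ and $(i,j)\in I$, define

$$g_{ij}(z)=h_{i+j}\,\omega\big(q\{q^{j-1}x_i\},\ q\{q^{i-1}\lambda_j\}\big),\qquad g_0(z)=\big\|z-\tfrac12\mathbf 1\big\|_\infty-\tfrac14.$$

Let $G$ be the maximum of $g_0$ and all the $g_{ij}$. The two arguments of $\omega$ are congruent to $q^jx_i$ and $q^i\lambda_j$ modulo $1$. By (c) and (b),

$$g_{ij}\le h_{i+j-1}/50\quad\text{everywhere},\tag{9}$$

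$$g_{ij}\ge h_{i+j}/32\quad\text{if }q^jx_i\text{ or }q^i\lambda_j\text{ is within }1/64\text{ of an integer}.\tag{10}$$

We check that the discontinuities of the $g_{ij}$ do not affect $G$. Call $(i,j)$ *singular* at $z$ if $q^{j-1}x_i$ or $q^{i-1}\lambda_j$ is an integer. Suppose that $q^{j-1}x_i$ is an integer. If $j\ge2$, then (9) and (10) give $g_{i,j-1}>g_{ij}$ throughout a neighborhood of $z$. If $j=1$, then $g_0(z)\ge1/4$, so $g_0>g_{ij}$ near $z$. When $q^{i-1}\lambda_j$ is an integer, the same argument applies with $g_{i-1,j}$ or $g_0$.

By induction on $i+j$, near $z$ the function $G$ is the maximum of $g_0$ and the nonsingular $g_{ij}$. For a nonsingular pair, the two arguments of $\omega$ are locally affine with slopes $q^j$ and $q^i$. Also $2h_{i+j}q^{i+j}\le1$. Thus $G$ is continuous and $1$-Lipschitz in $x$. By (a), for every direction $(\Delta x,\Delta\lambda)$, the function
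$$t\mapsto G(x+t\Delta x,\lambda+t\Delta\lambda)+t^2\|\Delta x\|\,\|\Delta\lambda\|$$
is locally convex, and hence convex. This is equivalent to (6).

*Step 3: the hidden wells.* Let $w=(w_{ij})_{(i,j)\in I}$ have entries in $\{3q/8,\dots,5q/8-1\}$. There are $(q/4)^{N_C}$ such arrays. Put $m_i=\min\{m,C-i\}$ and $n_j=\min\{n,C-j\}$. These integers are positive by Lemma 4. Define

$$x^w_i=\sum_{j=1}^{m_i}w_{ij}q^{-j}+\tfrac12q^{-m_i},\qquad\lambda^w_j=\sum_{i=1}^{n_j}w_{ij}q^{-i}+\tfrac12q^{-n_j}.$$

The numbers $\{q^jx_i^w\}$ for $0\le j\le m_i$, and $\{q^i\lambda_j^w\}$ for $0\le i\le n_j$, all lie in $[3/8,5/8]$. At $(x^w,\lambda^w)$, therefore, $g_0\le-1/8$, and both arguments of $\omega$ in $g_{ij}$ lie in $[w_{ij}+\frac38,w_{ij}+\frac58]$. By (d),

$$G(x^w,\lambda^w)\le-h_C/16.\tag{11}$$

The open boxes $X_w=\{x:|x_i-x_i^w|<q^{-m_i}/2\text{ for all }i\}$ are disjoint subsets of $X=[0,1]^n$. On the boundary of $X_w$, some $q^{m_i}x_i$ is an integer. By (10), $G(x,\lambda)>0$ for all $x$ near this boundary and all $\lambda$. Put

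$$F_0=\max\{G,0\},\qquad F_w(x,\lambda)=\begin{cases}G(x,\lambda),&x\in X_w,\\F_0(x,\lambda),&x\notin X_w.\end{cases}$$

Near every point, $F_w$ coincides with $G$ or with $F_0$. So $F_0$ and $F_w$ satisfy (6) and are $1$-Lipschitz in $x$. Moreover, every $x\notin X_w$ has a neighborhood on which $F_w=F_0$ for all $\lambda$.

*Step 4: realization as a DRO model.* Let $F$ be $F_0$ or one of the $F_w$. From the definition of $g_0$ and (9),

$$\big|F(x,\lambda)-\|\lambda\|_\infty\big|\le1\qquad\text{on }X\times\mathbf R^m.\tag{12}$$

Write $\xi=(u,y)\in\mathbf R\times\mathbf R^m$. Take $f=u$, $\Psi=y$, $\mathcal K=\{0\}$ and
$$\Xi(x)=\{(u,y):u\ge-1,\ u+\langle\lambda,y\rangle\le F(x,\lambda)\text{ for all }\lambda\in\mathbf R^m\}.$$
This set is closed and convex. With $B_1$ the unit $\ell_1$-ball, (12) gives

$$\{-1\}\times B_1\subset\Xi(x)\subset[-1,1]\times B_1.\tag{13}$$

By (12), any subgradient $y$ of the convex function $F(x,\cdot)$ at $\lambda$ lies in $B_1$, and $u=F(x,\lambda)-\langle\lambda,y\rangle\ge-1$. Hence $(u,y)\in\Xi(x)$, so the Lagrangian (4) is exactly $F$.

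If $(u,y)\in\Xi(x)$, then $(\max\{u-\|x-x'\|,-1\},y)\in\Xi(x')$. Together with (13), this gives (A1) and (A2).

To check (A3), fix $x_0,x_1$ and $t\in(0,1)$, and consider the compact convex set
$$E=\{(1-t)\xi_0+t\xi_1:\ \xi_i=(u_i,y_i)\in\Xi(x_i),\ \|y_1-y_0\|\le\|x_1-x_0\|\}.$$
It contains $\{-1\}\times B_1$. The last constraint in its definition can be imposed by adding
$$t(1-t)\inf_\eta\big\{\langle\eta,y_1-y_0\rangle+\|x_1-x_0\|\,\|\eta\|\big\}$$
to a linear objective. By the minimax theorem, the support function of $E$ in the direction $(1,\lambda)$ is
$$\inf_\eta\Big\{(1-t)F(x_0,\lambda-t\eta)+tF(x_1,\lambda+(1-t)\eta)+t(1-t)\|x_1-x_0\|\,\|\eta\|\Big\}.$$
By (6), this is at least $F(x_t,\lambda)$, the support function of $\Xi(x_t)$ in the same direction. In a direction with nonpositive first coordinate, (13) shows that the support function of $\Xi(x_t)$ is attained on $\{-1\}\times B_1\subset E$. Thus $\Xi(x_t)\subset E$, which gives (A3).

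*Step 5: counting queries.* For small $\varepsilon$, take the largest multiple $q$ of $8$ with $h_C>16\varepsilon$. Then $q=\Omega(\varepsilon^{-1/C})$. For the instance built from $F_w$, Lemma 1 and (11) give $v(x^w)<-\varepsilon$, while $v\ge0$ outside $X_w$. So every $\varepsilon$-solution lies in $X_w$.

Fix the random seed and run the algorithm on the instance built from $F_0$. Its queries and its output meet at most $Q+1$ of the boxes $X_w$. For every other $w$, the run on the instance $F_w$ is identical, and it fails. Averaging over the seed and over $w$ gives
$$Q+1\ge\tfrac23\,(q/4)^{N_C}=\Omega(\varepsilon^{-N_C/C})=\Omega(\varepsilon^{-\theta}).\qquad\square$$

**Remark 3.** Restricting $F_0$ and the $F_w$ to $[0,1]^d$ shows that the exponent in Theorem 1 is also optimal for problem (G).

For fixed finite supports, as used in [7], we have the following weaker bound.

**Proposition 1.** *Let $n=m$ and $M\ge\max\{4,n\}$. Consider instances satisfying (A1)–(A3) with a fixed finite support and data affine in $x$. Finding an $\varepsilon$-solution from values of (4), with probability at least $2/3$, requires $\Omega(\varepsilon^{-n/2})$ evaluations in the worst case.*

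**Proof.** For a large integer $q$, take $X=[1/4,3/4]^n$, $\Xi=q^{-1}\mathbf Z^n\cap[0,1]^n$, $f=\langle x-\xi,\xi\rangle$, $\Psi=\xi-x$ and $\mathcal K=\{0\}$. Then $v(x)=-\min\mathbb E_P\|\xi-x\|^2$, where $P$ ranges over distributions with mean $x$. In particular, $v(x)\ge-n/(4q^2)$ whenever the support contains all corners of a grid cell containing $x$.

Choose $\Omega(q^n)$ grid points $w\in X$ more than $4\sqrt n/q$ apart. Form instance $w$ by deleting all scenarios at distance less than $\sqrt n/q$ from $w$. The corners of $[0,1]^n$ remain, so (A1)–(A3) hold. Now $v(w)\le-n/q^2$. If $\varepsilon<3n/(4q^2)$, every $\varepsilon$-solution is therefore within $2\sqrt n/q$ of $w$.

A value of (4) on the full instance is attained by one scenario, so it changes for at most one $w$. The argument of Step 5, with $q$ of order $\varepsilon^{-1/2}$, finishes the proof. $\square$

## 4. Numerical Values of the Exponent

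Table 3 lists exact values obtained from Lemma 4.

**Table 3.** The exponent $\theta(n,m)$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $n=1$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| $n=2$ | 2/3 | 1 | 5/4 | 7/5 | 3/2 |
| $n=3$ | 3/4 | 5/4 | 8/5 | 11/6 | 2 |
| $n=4$ | 4/5 | 7/5 | 11/6 | 13/6 | 17/7 |
| $n=5$ | 5/6 | 3/2 | 2 | 17/7 | 11/4 |

With five decisions and five moment conditions, the exponent falls from $5$ for grid search to $11/4$. By (7), $\theta(n,n)/n\to2-\sqrt2$. If $m$ is fixed and $n\to\infty$, then $\theta(n,m)\to m$ by (1) and (7), so the gain is largest when the two blocks have similar sizes.

Since $\theta(1,1)=1/2$ and $\theta(2,2)=1$, Proposition 1 shows that in these two cases the exponent is already optimal for fixed finite supports. These comparisons concern the order in $\varepsilon$ only. The constants and logarithmic factors are large, and we make no claim about practical running time.

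## 5. Conclusions

For fixed dimensions and under (A1)–(A3), the oracle complexity of the decision-dependent DRO model (2) is $\varepsilon^{-\theta(n,m)}$, up to logarithmic factors. A deterministic algorithm that uses only Lagrangian values attains this order. Neither randomization nor a stronger local oracle improves the exponent.

The upper bound improves on the grid exponent for fixed supports too, but our lower bounds match it there only when $n=m\le2$. The exact exponent in the other dimensions remains open for fixed supports with data that are convex scenario by scenario. It also remains open for the nonconvex models of Corollary 1(ii).
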